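# Range-free scaling control of generic planar formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling controller of Garcia de Marina, Jayawardhana and Cao adds a distance feedback, which holds the shape, to a weighted sum of unit vectors, which moves it. We ask when the second term can do both jobs. We allow complex weights, so each agent adds up its bearings after rotating and scaling each by a constant. It needs no range, compass, memory or communication. For a generic planar shape of at least four agents scaling about its centroid, we determine the undirected graphs on which the shape can be made locally exponentially stable, with time measured relative to the size of the formation. A growing formation needs exactly a connected graph. A shrinking one needs exactly a rigid graph. A formation at rest needs exactly a rigid graph without five disjoint *loose* sets of agents, a condition on the rigidity matroid. These conditions are also necessary for every memoryless $C^1$ law based on local bearings. Moreover, a generic shape on any rigid graph can be locally stabilized while spinning, or while translating in all but finitely many directions, even when it cannot be stabilized at rest.

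## I. INTRODUCTION

A team of robots in formation has to keep its shape and move as a whole. In [1] these tasks are given to the two terms of the law $u=-c\overline BD_{\hat z}e+\overline A(\mu,\tilde\mu)\hat z$. The first term feeds back the distance errors $e$. The second combines the unit vectors $\hat z$ between neighbors to translate, rotate and scale the formation. Stability is proved by taking $c$ so large that the second term is a perturbation.

This paper studies the opposite case $c=0$, in which no range is measured:
$$\dot p_i=\sum_{j\in\mathcal N_i}\mu_{ij}\hat z_{ij},\qquad \hat z_{ij}=\frac{p_i-p_j}{|p_i-p_j|}.\tag{1}$$
Here $p_i\in\mathbb C$ is the position of agent $i$ and $\mathcal N_i$ is its set of neighbors. The parameters in [1] are real, which forces an agent with one neighbor to move along its edge. We allow complex constants $\mu_{ij}$. The agents must then agree on which sense is counterclockwise, but their frames need not be aligned.

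For a generic planar shape with at least four agents, we prove that (1) can locally stabilize the shape, in the exponential sense of Definition 3.1,

i) while growing about its centroid, if and only if the graph is connected;

ii) while shrinking about its centroid, if and only if the graph is rigid;

iii) at rest, if and only if the graph is rigid and has no five pairwise disjoint loose sets.

In a minimally rigid graph, a nonempty set of agents is loose when its removal leaves a rigid graph on at least two vertices. An agent with two neighbors is the simplest example. No other memoryless $C^1$ function of the local bearings succeeds on more graphs than (1).

Bearing-only control on general rigid graphs is available when the agents share an orientation or synchronize their frames [2]. Without such information, the closest results that we know concern special graphs. Triangles are treated in [3]. The formations in [4] are built from a triangle by adding agents that each hold two angles towards three earlier agents, and [5] maneuvers this class with designed mismatches. Constant-bearing pursuit produces shape-preserving motions on cycles and on cycles with branches [6], [7].

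It is also known that the angles measured by the agents determine a generic shape infinitesimally exactly when the graph is rigid [8], [9]. Statements i) and iii) show that this property is in general neither necessary nor sufficient for stabilization by memoryless local bearing feedback. Recently, [10] obtained almost global convergence on every connected graph, using relative positions, internal states and communication. Statement i) uses none of these, but it is local and requires growth.

Several of our tools come from earlier work. Complex weights on relative positions appear in [11], and the rescaling of time is used in [6], [7]. Gains are selected through principal minors in [12], and generic rank obstructions for directed distance control are studied in [13]. Our decomposition of minimally rigid graphs is the Assur decomposition [14].

Section II fixes the notation. Section III derives the dynamics of the shape and constructs the feedback. Section IV proves the two theorems, and Section V gives examples.

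## II. PRELIMINARIES

We identify the plane with $\mathbb C$ and denote the imaginary unit by $\iota$. Subspaces, dimensions and linear maps are real unless stated otherwise. A *form* is a real-valued linear function, and $\mathbf 1$ is an all-one vector. A linear map is *Hurwitz* if its eigenvalues have negative real parts.

### A. Graphs and rigidity theory

Let $\mathbb G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $\mathcal V=\{1,\dots,n\}$ and $n\ge3$. For $T\subseteq\mathcal V$, let $\mathcal E(T)$ be the set of edges with at least one end in $T$. Let $X_T\subseteq\mathbb C^n$ be the space of vectors that vanish outside $T$. The centroid of $p\in\mathbb C^n$ is $p_c$.

The desired shape is given by $q\in\mathbb C^n$. We assume that $q$ is *generic*, meaning that its $2n$ real coordinates are algebraically independent over $\mathbb Q$. Almost every $q$ is generic. A rational identity with rational coefficients that holds at $q$ holds wherever it is defined. We set
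$$\mathcal Z=\mathbb C\mathbf 1+\mathbb Cq,\qquad Q=\mathbb C^n/\mathcal Z .$$
A nonzero element of $\mathcal Z$ has at most one zero entry.

A displacement $x$ of $q$ turns the edge $e=\{i,j\}$, to first order, by the angle
$$\theta_e(x)=\operatorname{Im}\frac{x_i-x_j}{q_i-q_j}.$$
In particular $\theta_e(aq+b\mathbf 1)=\operatorname{Im}a$. For $\mathcal F\subseteq\mathcal E$, let $\operatorname{rk}\mathcal F$ be the rank of the forms $\theta_e$, $e\in\mathcal F$. The forms $\theta_e(\iota x)$ are positive multiples of the rows of the distance rigidity matrix, so $\operatorname{rk}$ is the rank function of the generic rigidity matroid. It depends only on the graph.

The graph is *rigid* if $\operatorname{rk}\mathcal E=2n-3$, that is, if the common kernel of the $\theta_e$ is $\mathbb C\mathbf 1+\mathbb Rq$. A rigid graph with $2n-3$ edges is *minimally rigid*, and we count a single edge as minimally rigid. Every rigid graph with $n\geq 3$ is 2-connected and has a minimally rigid spanning subgraph.

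**Definition 2.1.** A set $T\subseteq\mathcal V$ is *loose* if $1\le|T|\le n-2$ and $\operatorname{rk}\mathcal E(T)\le2|T|$.

The linearized angles measured by agent $i$ span the space
$$W_i=\operatorname{span}\{\theta_e-\theta_f:\ e,f\in\mathcal E(i)\}.$$
We write $W_T=\sum_{i\in T}W_i$. All these forms vanish on $\mathcal Z$. If $T$ induces a connected subgraph, then $W_T$ annihilates $x$ if and only if $\theta_e(x)$ is constant on $\mathcal E(T)$.

### B. Tools from linear algebra

Besides pole placement, we use three classical facts.

*Rado's theorem* [16, Sec. 11.2]. For subspaces $Y_1,\dots,Y_m$ of a vector space, the largest rank of a family of vectors $y_a\in Y_a$ is
$$\min_{I\subseteq\{1,\dots,m\}}\Big(m-|I|+\dim\sum_{a\in I}Y_a\Big).$$
Almost every choice attains this rank. In particular, an independent choice exists if $\dim\sum_{a\in I}Y_a\ge|I|$ for all $I$.

*Separation of time scales* [17, Sec. II.2.3]. Let $M,P$ be linear maps of a finite-dimensional space $X$, with $P$ Hurwitz on its image. Then $X=\operatorname{im}P\oplus\ker P$. Define the *reduced map* $\bar M$ on $X/\operatorname{im}P\cong\ker P$ by $\bar M[x]=[Mx]$ for $x\in\ker P$. As $g\to+\infty$, exactly $\dim\ker P$ eigenvalues of $M+gP$ converge to those of $\bar M$, and the real parts of the others tend to $-\infty$.

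*The Fisher–Fuller theorem* [18]. If all leading principal minors of a real square matrix $A$ are nonzero, then $DA$ is Hurwitz for some real diagonal matrix $D$.

## III. MOTION AND SCALING WITHOUT RANGES

### A. Dynamics of the shape

A *local bearing law* is a system $\dot p=F(p)$ in which $F_i$ is a $C^1$ function of $(\hat z_{ij})_{j\in\mathcal N_i}$ and $F(e^{\iota\phi}p)=e^{\iota\phi}F(p)$ for all real $\phi$. The last condition says that the law can be evaluated in any right-handed frame. The law need only be defined near the desired shape. System (1) is an example.

A *maneuver* is a pair $(\lambda,v)\in\mathbb C^2$. A law *realizes* it if
$$F(q)=w,\qquad w_i=v+\lambda(q_i-q_c).$$
Then $p=a(q-q_c\mathbf 1)+p_c\mathbf 1$ is a solution whenever $\dot a=\lambda a/|a|$ and $\dot p_c=va/|a|$. Thus $\operatorname{Re}\lambda$ is the scaling rate, $\operatorname{Im}\lambda$ is the angular velocity at unit scale, and $v$ is the velocity of the centroid in the body frame.

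A *shape* is a configuration modulo the maps $p\mapsto ap+b\mathbf 1$ with $a\ne0$. Define the scale and a new time by
$$s(p)=\frac{\|p-p_c\mathbf 1\|}{\|q-q_c\mathbf 1\|},\qquad d\tau=\frac{dt}{s}.$$
The field $\tilde F=sF$ satisfies $\tilde F(ap+b\mathbf 1)=a\tilde F(p)$. Hence the shape obeys an autonomous $C^1$ equation in the time $\tau$.

**Definition 3.1.** A law *stabilizes* $(\lambda,v)$ if it realizes $(\lambda,v)$ and the shape of $q$ is a locally exponentially stable equilibrium in the time $\tau$. Equivalently, the linearized shape dynamics is Hurwitz. The law has *rate* $\gamma>0$ if all eigenvalues of this linearization have real part less than $-\gamma$.

To return to physical time, put $\sigma=\operatorname{Re}\lambda$. The quantity $d\log s/d\tau=\dot s$ differs from $\sigma$ by the order of the shape error, so $se^{-\sigma\tau}$ has a positive limit. For $\sigma=0$ the shape error therefore decays exponentially in $t$. For $\sigma>0$ it is $O(t^{-\gamma/\sigma})$. For $\sigma<0$ the formation reaches a point in finite time, with shape error $O(s^{\gamma/|\sigma|})$.

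**Lemma 3.2.** *If a local bearing law realizes $(\lambda,v)$, then its linearized shape dynamics is the map induced on $Q$ by*
$$(Jx)_i=\sum_{e\in\mathcal E(i)}k_{ie}\theta_e(x)-\lambda x_i,\tag{2}$$
*where the gains $k_{ie}\in\mathbb C$ satisfy*
$$\sum_{e\in\mathcal E(i)}k_{ie}=\iota w_i\qquad\text{for all }i.\tag{3}$$
*Conversely, every choice of gains satisfying (3) comes from a law (1) that realizes $(\lambda,v)$.*

*Proof.* Let $k_{ie}$ be the derivative of $F_i$ at $q$ with respect to the direction angle of $e$. Differentiating $F(e^{\iota\phi}q)=e^{\iota\phi}w$ gives (3), and (3) implies $J\mathcal Z\subseteq\mathcal Z$.

Take a complex-linear function $\ell$ with $\ell(\mathbf 1)=0$ and $\ell(q)=1$. Then $y=p/\ell(p)$, taken modulo $\mathbb C\mathbf 1$, is a chart for shapes, and
$$dy/d\tau=\tilde F(y)-\ell(\tilde F(y))\,y .$$
Its tangent space $\ker\ell/\mathbb C\mathbf 1$ is isomorphic to $Q$. Differentiate at $y=q$, use $\ell(w)=\lambda$, and discard multiples of $w,q\in\mathcal Z$. This gives (2).

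For the converse, take $\mu_{ij}=-\iota k_{ie}/\hat z_{ij}(q)$ for $e=\{i,j\}$. ∎

Condition (3) is preserved if we add to $J$ a map $bh:x\mapsto h(x)b$ with $b\in X_i$ and $h\in W_i$. We call a sum of such maps an *angle feedback*.

### B. Loose sets

We now find the groups of agents that can move without changing any angle that they measure, while the other agents stay fixed. Define
$$\Theta_T:X_T\to\mathbb R^{\mathcal E(T)},\qquad \Theta_Tx=(\theta_e(x))_{e\in\mathcal E(T)}.$$
Let $\nu(T)$ be the number of loose connected components of the subgraph induced by $T$. Part (b) of the next lemma is closely related to the two-color case of the angle matroids in [15]. We give a direct proof.

**Lemma 3.3.** *Let $\mathbb G$ be rigid and $1\le|T|\le n-2$.*

*(a) The map $\Theta_T$ is injective. Hence $\operatorname{rk}\mathcal E(T)\ge2|T|$.*

*(b) The set $T$ is loose if and only if $\mathbf 1\in\operatorname{im}\Theta_T$. In particular, the components of a loose set are loose.*

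*(c) The restriction of $W_T$ to $X_T$ has dimension $2|T|-\nu(T)$.*

*Proof.* (a) A vector in $\ker\Theta_T$ is annihilated by every $\theta_e$, so it lies in $\mathcal Z$. It has two zero entries, so it is zero.

(b) Put $L=\operatorname{im}\Theta_T$, and let $L'\supseteq L$ be the image of all of $\mathbb C^n$ under $(\theta_e)_{e\in\mathcal E(T)}$. By (a), $T$ is loose if and only if $L'=L$. The image of $\iota q$ is $\mathbf 1$, so $\mathbf 1\in L$ when $T$ is loose.

Conversely, suppose that $\mathbf 1\in L$. Write $\Theta_T(p)$ for the same map at a configuration $p$. By genericity, the matrix $[\Theta_T(p)\ \ \mathbf 1]$ has rank at most $2|T|$ wherever it is defined. By (a), there is then a smooth vector field $\xi(p)\in X_T$ near $q$ with $\Theta_T(p)\xi(p)=\mathbf 1$.

The flow $\Phi_\phi$ of this field on $q+X_T$ adds $\phi$ to the direction angle of every edge of $\mathcal E(T)$. Fix a small $\phi\ne0$ and let $p=\Phi_\phi(q)$. Differentiating with respect to the initial point gives $\Theta_T(p)\,d\Phi_\phi=\Theta_T(q)$, so $\operatorname{im}\Theta_T(p)=L$. On the other hand, there are $\rho_e>0$ with
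$$p_i-p_j=\rho_ee^{\iota\phi}(q_i-q_j),\qquad e=\{i,j\}\in\mathcal E(T).\tag{4}$$
Therefore $\Theta_T(p)x=D^{-1}\Theta_T(e^{-\iota\phi}x)$ with $D=\operatorname{diag}(\rho_e)$, and so $DL=L$. It follows that $L$ is invariant under the coordinate projection onto each level set $\mathcal F$ of $\rho$, because this projection is a polynomial in $D$.

A connected component of $\mathcal F$ contains at most one vertex outside $T$. Indeed, two such vertices $a,b$ have not moved, and summing (4) along a path between them would give $q_a-q_b=\rho e^{\iota\phi}(q_a-q_b)$.

Given $x\in\mathbb C^n$, we can thus subtract a constant on each component of $\mathcal F$ and obtain a vector of $X_T$ with the same values of $\theta_e$ for $e\in\mathcal F$. Hence the projection of $(\theta_e(x))_e$ onto $\mathcal F$ lies in $L$. Summing over the level sets gives $L'=L$.

The statement on components follows because $\Theta_T$ is the direct sum of the maps $\Theta_C$ over the components $C$ of $T$.

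(c) The space $W_T$ annihilates $x\in X_T$ exactly when $\theta_e(x)$ is constant on $\mathcal E(C)$ for each component $C$. By (a) and (b), these vectors form a space of dimension $\nu(T)$. ∎

**Lemma 3.4.** *Let $\mathbb G$ be rigid with $n\ge4$. If there are no five pairwise disjoint loose sets, then some set $R$ of four vertices meets every loose set.*

*Proof.* The function $\operatorname{rk}\mathcal E(T)-2|T|$ is submodular, and it is nonnegative for $|T|\le n-2$. So if two loose sets intersect and their union misses at least two vertices, their intersection is loose. Consequently,

$(*)$ two distinct minimal loose sets whose union misses at least two vertices are disjoint.

If the minimal loose sets are pairwise disjoint, there are at most four. We take a vertex from each, and add arbitrary vertices to reach four.

Otherwise, by $(*)$, there are minimal loose sets $T\neq T'$ whose complements $A,A'$ share at most one vertex. Choose a set $R$ of four vertices that contains $A\cap A'$, two vertices of $A$ and two vertices of $A'$. Then $R$ meets both $T$ and $T'$. A minimal loose set that avoids $R$ is disjoint from both $T$ and $T'$ by $(*)$. It therefore lies in $A\cap A'\subseteq R$, a contradiction. ∎

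### C. Design of the angle feedback

Let $\mathbb G$ be rigid. For each agent choose two forms $h_i^1,h_i^2\in W_i$, which we say are *owned* by $i$. We require every subfamily, restricted to every space $X_S$, to have the largest possible rank. Almost every choice meets these finitely many conditions.

**Lemma 3.5.** *Suppose that $U\subseteq\mathcal V$ contains no loose set and $|U|\le n-3$.*

*(a) There is an angle feedback $P$ of the agents in $U$ that has image $X_U$ and is Hurwitz on $X_U$. Its kernel is the common kernel of the forms owned by $U$.*

*(b) For $r\notin U$, neither $h_r^1$ nor $h_r^2$ vanishes identically on the plane $\ker P\cap X_{U\cup\{r\}}$.*

*Proof.* Let $S\subseteq U$. For $T\subseteq S$, the restriction of $W_T$ to $X_S$ has dimension at least $2|T|$ by Lemma 3.3(c). By Rado's theorem, the $2|S|$ forms owned by $S$ are independent on $X_S$.

We build a feedback $P_S$ with the properties in (a) by adding one agent at a time, starting from $P_\emptyset=0$. Let $i\in U\setminus S$. The map $x\mapsto x_i$ identifies the plane $\ker P_S\cap X_{S\cup\{i\}}$ with $\mathbb C$, and $h_i^1,h_i^2$ are independent on this plane. So there are $b^1,b^2\in X_i$ such that $M=b^1h_i^1+b^2h_i^2$ satisfies $(Mx)_i=-x_i$ there.

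The reduced map of $M$ is minus the identity. Hence $P_{S\cup\{i\}}=M+gP_S$ is Hurwitz on $X_{S\cup\{i\}}$ for large $g$. Its rank is $2|S|+2$, which gives the claims on its image and kernel.

For (b), add one form of $r$ to the forms of $U$. A subfamily with owner set $T\ni r$ has at most $2|T|-1$ members. Also $\nu(T)\le1$, because every loose component of $T$ contains $r$. By Lemma 3.3(c) and Rado's theorem, the enlarged family is independent on $X_{U\cup\{r\}}$. ∎

## IV. STABILITY ANALYSIS

By Lemma 3.3, a loose set has a displacement that turns all its edges equally, and its members cannot detect it. By (3), however, this displacement also turns their velocities. In a moving formation it can therefore develop into a displacement that they do detect. The first theorem uses this effect.

**Theorem 4.1.** *Let $q$ be a generic planar configuration of $n\ge3$ agents.*

*(a) If a local bearing law stabilizes a maneuver with real $\lambda\le0$, then $\mathbb G$ is rigid.*

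*(b) If $\mathbb G$ is rigid, there is a union $\mathcal H$ of at most $n-2$ proper real subspaces of $\mathbb C^2$ such that every maneuver outside $\mathcal H$ is stabilized by a law (1), with any prescribed rate. The set $\mathcal H$ contains neither $(1,0)$ nor $(\iota,0)$, and the translations $(0,v)$ in $\mathcal H$ lie on at most $n-2$ lines through the origin.*

*Proof.* (a) If $\mathbb G$ is not rigid, the common kernel of the $\theta_e$ has dimension at least four and differs from $\mathcal Z$. It contains some $x\notin\mathcal Z$, and (2) gives $Jx=-\lambda x$. So $J$ is not Hurwitz on $Q$.

(b) *Step 1: decomposition.* By discarding edges, we may assume that $\mathbb G$ is minimally rigid. Let $\mathcal V_0$ consist of the two ends of an edge. Take a maximal chain
$$\mathcal V_0\subsetneq\mathcal V_1\subsetneq\dots\subsetneq\mathcal V_m=\mathcal V$$
of sets that induce minimally rigid graphs $\mathbb G_k$. Then $m\le n-2$.

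For every $k$, we let the agents of $\mathcal V_k$ use only edges of $\mathbb G_k$. We start from any gains that obey this restriction and (3). The spaces $X_{\mathcal V\setminus\mathcal V_k}$ are invariant under $J$, and $X_{\mathcal V\setminus\mathcal V_0}\cong Q$. Thus $J$ is block triangular on $Q$, with one diagonal block $J_C$ acting on $X_C$ for each $C=\mathcal V_k\setminus\mathcal V_{k-1}$.

We treat each block separately, applying Lemmas 3.3 and 3.5 in $\mathbb G_k$. The edge forms of $\mathbb G_k$ are independent. So a nonempty $T\subseteq C$ is loose exactly when $\mathcal V_k\setminus T$ induces a minimally rigid graph. By maximality of the chain, $C$ is a minimal loose set. By Lemma 3.3, it is connected and $\xi=\Theta_C^{-1}\mathbf 1$ is well defined. Equations (2) and (3) give
$$(J_C\xi)_r=\iota w_r-\lambda\xi_r,\qquad r\in C.\tag{5}$$
Define the real-linear functions
$$\Lambda_r(\lambda,v)=\operatorname{Im}\big(\overline{\xi_r}\,(\iota w_r-\lambda\xi_r)\big).$$
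Let $\mathcal H_C$ be their common kernel over $r\in C$, and let $\mathcal H$ be the union of the $m$ spaces $\mathcal H_C$.

*Step 2: stabilizing a block.* Suppose that $\Lambda_r(\lambda,v)\ne0$ for some $r\in C$. Take $P$ from Lemma 3.5 with $U=C\setminus\{r\}$. Identify the plane $\ker P\cap X_C$ with $\mathbb C$ through $x\mapsto x_r$.

This plane contains $\xi$. The form $h_r^1$ is nonzero on it and annihilates $\xi$, so its kernel is the line $\mathbb R\xi_r$. By (5) and $\Lambda_r\ne0$, the reduced map $\bar J_C$ does not preserve this line. Hence the pair $(h_r^1,\bar J_C)$ is observable.

Given $\gamma>0$, we can therefore choose $b\in X_r$ so that both eigenvalues of $\bar J_C+bh_r^1$ have real part less than $-\gamma$. For large $g$, the same holds for all eigenvalues of $J_C+bh_r^1+gP$. This angle feedback leaves the other diagonal blocks unchanged.

*Step 3: the exceptional set.* Since $\xi\ne0$ and $\Lambda_r(0,v)=\operatorname{Re}(\overline{\xi_r}v)$, the translations in $\mathcal H_C$ lie on a line. In particular $\mathcal H_C$ is a proper subspace.

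Suppose that $(\lambda,0)\in\mathcal H_C$ with $\lambda\in\{1,\iota\}$. By genericity, the identities $\Lambda_r(\lambda,0)=0$ hold at every configuration $p$ at which $\Theta_C(p)$ is invertible. Take a sequence of such configurations with $p_c=0$ that converges to a configuration $p^0$ of distinct nonzero real numbers.

Since $C$ is connected and $\mathbb G_k$ is 2-connected, there is a path through $C$ between two distinct vertices $a,a'\in\mathcal V_{k-1}$. We claim that $\xi(p)$ stays bounded on this path.

If $\lambda=\iota$, the identities read $|\xi_r|^2=-\operatorname{Im}(\overline{\xi_r}p_r)$, so $|\xi_r|\le|p_r|$. If $\lambda=1$, they give $\xi_r=\iota t_rp_r$ with real $t_r$. We put $t_a=t_{a'}=0$. On each edge $\{i,j\}$ of the path,
$$t_i\operatorname{Re}\frac{p_i}{p_i-p_j}-t_j\operatorname{Re}\frac{p_j}{p_i-p_j}=1 .$$
Both coefficients have finite nonzero limits, so the $t_j$ are bounded by induction along the path. This proves the claim.

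Along a subsequence, $\xi$ converges on the path, and the limit satisfies $\operatorname{Im}(\xi_i-\xi_j)=p_i^0-p_j^0$ on each of its edges. Summing, and using $\xi_a=\xi_{a'}=0$, gives $p_a^0=p_{a'}^0$. This is a contradiction. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $q$ be a generic planar configuration of $n\ge4$ agents, and let $\sigma\in\mathbb R$. Some local bearing law stabilizes the scaling maneuver $(\sigma,0)$ if and only if*

*i) for $\sigma>0$: $\mathbb G$ is connected;*

*ii) for $\sigma<0$: $\mathbb G$ is rigid;*

*iii) for $\sigma=0$: $\mathbb G$ is rigid and has no five pairwise disjoint loose sets.*

*In each case the law can be taken of the form (1).*

*Proof.* Statement ii) follows from Theorem 4.1, since $\mathcal H$ is a union of subspaces that do not contain $(1,0)$.

*Necessity in i).* All $w_i=\sigma(q_i-q_c)$ are nonzero, so (3) excludes isolated vertices. Suppose that $\mathbb G$ is disconnected. Let $x$ equal $\iota w$ on one component and zero elsewhere. Then $x$ is nonzero and has at least two zero entries, so $x\notin\mathcal Z$. We have $\theta_e(x)=\sigma$ on the edges of that component and $\theta_e(x)=0$ on the others. By (2) and (3), $Jx=0$.

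*Sufficiency in i).* Take a spanning tree rooted at a leaf. Call this leaf $1$ and its child $2$. For $j\ne1$ with parent $i$, put $\zeta_j=q_j-q_i$ and $\theta_j=\theta_{\{i,j\}}$. With real numbers $\kappa_l$ to be chosen, set
$$
\begin{aligned}
(Jx)_1&=\iota w_1\theta_2(x)-\sigma x_1,\\
(Jx)_i&=\iota w_i\theta_i(x)+\zeta_i\sum_{l\text{ child of }i}\kappa_l\big(\theta_l(x)-\theta_i(x)\big)-\sigma x_i\qquad(i\ne1).
\end{aligned}
$$
These gains satisfy (3). The correction of each agent is parallel to the edge to its parent, so it does not turn that edge.

For a child $j$ of $i$ we have $w_j=w_i+\sigma\zeta_j$. This gives $\theta_2\circ J=0$ and, for $i\neq1$,
$$\theta_j\circ J=\alpha_j(\theta_j-\theta_i)-\beta_j\sum_{l\text{ child of }i}\kappa_l(\theta_l-\theta_i),\tag{6}$$
where $\alpha_j=\operatorname{Re}(w_i/\zeta_j)$ and $\beta_j=\operatorname{Im}(\zeta_i/\zeta_j)$.

The forms $\theta_2,\dots,\theta_n$ are independent, and $J=-\sigma I$ on their common kernel. By (6), the map induced on the quotient by this kernel is block triangular. It has a scalar block $0$, and one block $\operatorname{diag}(\alpha)-\beta\kappa^T$ for the children of each $i\ne1$.

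Each $\beta_j$ is nonzero, since no three points of $q$ are collinear. For distinct children $j,l$ of $i$,
$$\alpha_j-\alpha_l=\sigma\operatorname{Re}\big((q_i-q_c)(\zeta_j^{-1}-\zeta_l^{-1})\big).$$
Moving the parent of $i$ changes $q_c$ arbitrarily and leaves the other quantities fixed. So this expression is not identically zero, and $\alpha_j\ne\alpha_l$ by genericity.

Hence each pair $(\operatorname{diag}(\alpha),\beta)$ is controllable, and we choose $\kappa$ to make its block Hurwitz. On $\mathbb C^n$, the map $J$ now has a simple eigenvalue $0$, and all other eigenvalues have negative real parts. The zero eigenvalue has the eigenvector $\iota w\in\mathcal Z$. Therefore $J$ is Hurwitz on $Q$.

*Necessity in iii).* Rigidity follows from Theorem 4.1(a). Here $w=0$ and $\lambda=0$, so the real and imaginary parts of $(Jx)_i$ are forms in $W_i$.

For a loose set $T$, the space $W_T$ lies in the span of the $\theta_e$ with $e\in\mathcal E(T)$. It is a proper subspace of this span, because it annihilates $\iota q$. Thus $\dim W_T\le2|T|-1$. Five disjoint loose sets would give $\operatorname{rank}J\le2n-5<\dim Q$, and $J$ would not be Hurwitz on $Q$.

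*Sufficiency in iii).* We first show that the $2n$ forms of Section III-C have common kernel $\mathcal Z$. If $|T|\le n-2$, then
$$\dim W_T\ge2|T|-\nu(T)\ge2|T|-4 .$$
If $|T|\ge n-1$, then $T$ is connected and $\mathcal E(T)=\mathcal E$, so rigidity gives $\dim W_T=2n-4$. By Rado's theorem the $2n$ forms have rank $2n-4$, as required.

Take $R$ from Lemma 3.4, put $U=\mathcal V\setminus R$, and take $P$ from Lemma 3.5. Regard $P$ as a map of $Q$. The reduced space is
$$Y=\mathbb C^n/(X_U+\mathcal Z)\cong\ker P/\mathcal Z,\qquad\dim Y=4 .$$
For $r\in R$, let $B_r$ be the image of $X_r$ in $Y$. For $r\ne r'$ we have $X_{U\cup\{r,r'\}}\cap\mathcal Z=0$, and hence
$$Y=B_r\oplus B_{r'}.\tag{7}$$

Restrict the eight forms owned by $R$ to $\ker P$, and regard them as forms on $Y$. Their common kernel is zero, so they contain a basis $h_1,\dots,h_4$ of the dual of $Y$. Let $o_a$ be the owner of $h_a$. By Lemma 3.5(b),
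$$h_a\text{ does not vanish identically on }B_{o_a}.\tag{8}$$

If there are at least three owners, number the basis so that $o_1,o_2,o_3$ are distinct. Otherwise number it so that $o_1=o_3\ne o_2=o_4$, and let $y_1,\dots,y_4$ be the dual basis. By (8), the vectors $y_2$ and $y_4$ cannot both lie in the plane $B_{o_1}$. After exchanging $h_2$ and $h_4$ if necessary, we have $y_4\notin B_{o_1}$.

Fix $k\le4$ and consider the surjection $H_k=(h_1,\dots,h_k):Y\to\mathbb R^k$. The subspaces $H_kB_{o_a}$ with $a\le k$ satisfy Rado's condition:

- A subfamily with two different owners spans $\mathbb R^k$, by (7).
- A single member is nonzero, by (8).
- Two members with the same owner span a plane. For $k=4$ this holds because $H_4$ is injective. The only other possibility is $k=3$ with $o_1=o_3$, and then $\ker H_3=\mathbb Ry_4$ meets $B_{o_1}$ trivially.

So each leading principal minor of the matrix $A=[h_a(b_{a'})]_{a,a'}$ is a nonzero polynomial in the vectors $b_a\in B_{o_a}$. Choose these vectors so that all four minors are nonzero. By the Fisher–Fuller theorem, $DA$ is Hurwitz for some $D=\operatorname{diag}(d_a)$.

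Lift each $b_a$ to $X_{o_a}$ and form the angle feedback $M=\sum_ad_ab_ah_a$. Its reduced map on $Y$ has matrix $DA$ in the basis $(b_a)$. Therefore $J=M+gP$ is Hurwitz on $Q$ for large $g$. It satisfies (3) with $w=0$, so Lemma 3.2 gives the required law (1). ∎

**Remark 4.3.** If $T$ is loose in a rigid graph, then $\operatorname{rk}\mathcal E(T)+\operatorname{rk}(\mathcal E\setminus\mathcal E(T))\le2n-3$, so the rigidity matroid is disconnected. Generically globally rigid graphs with $n\ge4$ have connected rigidity matroids [19]. They therefore have no loose sets and satisfy all three conditions of Theorem 4.2.

## V. EXAMPLES

*A square growing on a path.* The square in [1] is controlled with five edges and range measurements. Take $q=(1,\iota,-1,-\iota)$, keep only three of its sides, and use
$$\dot p_1=e^{\iota\pi/4}\hat z_{12},\qquad \dot p_j=e^{-\iota\pi/4}\hat z_{j,j-1}\quad(j=2,3,4).$$
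This is the construction of Theorem 4.2 i) with $\sigma=1$ and $\kappa=0$. The square is not generic, but (6) still holds and gives $\alpha_3=\alpha_4=-\frac12$. The spectrum on $Q$ is $\{-\frac12,-\frac12,-1,-1\}$. From every nearby configuration, the shape converges to a square with error $O(t^{-\gamma})$ for each $\gamma<\frac12$. The two measured angles alone do not determine this shape.

*A rigid formation that has to move.* Join agents $1$ and $2$, and join each of the agents $3,\dots,7$ to both. This graph is minimally rigid, and each of $3,\dots,7$ is a loose set. For generic $q$, no local bearing law stabilizes it at rest.

Now take $\mathcal V_0=\{1,2\}$ in Theorem 4.1. For $r\ge3$, the inscribed angle theorem gives $\xi_r=2\iota(q_r-c_r)$, where $c_r$ is the center of the circle through $q_1,q_2,q_r$. So every translation $v\ne0$, however slow, can be stabilized provided that it is parallel to none of the five radii $q_r-c_r$.

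The obstruction is not confined to agents with two neighbors. Replace each of $3,\dots,7$ by a triangle, with two of its vertices joined to agent $1$ and the third to agent $2$. The new graph is minimally rigid with minimum degree three, and the five triangles are loose.

## VI. CONCLUSIONS

With complex parameters, the motion term of [1] can hold a generic planar shape without distance feedback. For scaling about the centroid and for rest, we have found the exact graph conditions.

The results are local. The parameters are computed off-line and may be large, and they prescribe the rate of scaling but not the absolute size. The impossibility statements concern exponential stability under memoryless $C^1$ laws. For rotating maneuvers we have proved that rigidity is sufficient outside the set $\mathcal H$, but we have not determined the weakest graph condition. That question and the three-dimensional case are left open.
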